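# Block Vanishing Stress Constraints in Three Dimensions: A Convex Limit for Small Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

In stress-constrained topology optimization, every material point controls a block of vanishing constraints, one for each load case. We determine the globally optimal volume in three-dimensional linear elasticity as the loads tend to zero. We assume a convex design region, linearly independent load cases, and loads and supports concentrated near finitely many points. The material is isotropic, and the stress bound is convex, isotropic and equal in tension and compression, as for the von Mises and Tresca criteria.

The rescaled minimal volume converges to the value of a linear program over plane stress states, which contains neither vanishing constraints nor elastic compatibility. This value is approached by smooth bodies whose elastic stresses satisfy the bound at every point. For one load, the von Mises or Tresca criterion and no compliance bound, the best trusses are at most twice as heavy, and the factor two is sharp.

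## 1 Introduction

This paper concerns the lightest elastic body that carries several load cases without exceeding a stress bound. Niederer, Hansknecht, Potschka and Kostina [1] treat the plane truss version as a *Mathematical Program with Blocks of Vanishing Constraints* (MPBVC) and compute strongly stationary points on given ground structures. Two design questions lie behind such computations: how light can a feasible structure be, and are bars the right elements? We answer both in space, for small loads.

For a load size $\varepsilon>0$ the problem is

$$
\begin{aligned}
V_\varepsilon:=\inf_{\omega,u}\quad&|\omega|\\
\text{s.t.}\quad&\int_\omega \mathbb Ce(u_l):e(\varphi)=\int_\omega f_l^\varepsilon\cdot\varphi&&\text{for all }\varphi\in H^1_\Sigma(\omega),\\
&\int_\omega f_l^\varepsilon\cdot u_l\le\varepsilon c,\\
&\mathbb Ce(u_l)\in\mathcal Y&&\text{a.e. in }\omega,
\end{aligned}
\tag{P$_\varepsilon$}
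$$

with $u_l\in H^1_\Sigma(\omega)$ for $l=1,\dots,L$ and a compliance bound $c\in(0,\infty]$. The following assumptions hold throughout.

- **(A1)** The design region $D\subset\mathbb R^3$ is bounded, open and convex. The load points $P$ and supports $\Sigma$ are disjoint finite subsets of $D$, and $\Sigma$ contains three non-collinear points. The loads $f_l=\sum_{p\in P}f_l(p)\delta_p$ are linearly independent.
- **(A2)** Radii with $\varepsilon^{1/2}\ll r_\varepsilon\ll\varepsilon^{1/3}$ are given. The force $f_l^\varepsilon$ is $\varepsilon f_l$ convolved with a standard radial mollifier of radius $r_\varepsilon$. Designs are connected Lipschitz domains $\omega\subset D$ containing the closed $r_\varepsilon$-balls around $Z:=P\cup\Sigma$. Fields in $H^1_\Sigma(\omega)$ vanish on the balls around $\Sigma$.
- **(A3)** The elasticity tensor $\mathbb C$ is isotropic and positive definite. The set $\mathcal Y$ of admissible stresses is a closed, convex, rotation-invariant neighbourhood of $0$. Its elements have bounded deviatoric parts, and $\mathcal Y=-\mathcal Y$.

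At each point, the indicator function of $\omega$ controls a block of $L$ stress constraints, which vanish where material is removed. The resulting difficulties were observed for trusses in [2], studied for continua in [3], and formalized in [4].

Michell's theory [5] replaces elasticity by equilibrium alone. This is called plastic design. It is exact for trusses under one load [6]. For several loads on a given ground structure it is only a lower bound, and it has been developed as a theory of its own [7].

Limits of light *bodies* have been studied for compliance. They were predicted in [8, 9] and proved in [10, 11], with extensions to general Hooke laws [12] and convex integral costs [13]. These limits contain sheets as well as bars; see also [14]. For compliance it suffices to exhibit a good equilibrated stress field, because the elastic stress minimizes the energy among such fields. This argument says nothing about pointwise values. To the best of our knowledge, the limit of (P$_\varepsilon$) was unknown even for $L=1$.

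Our lower bound is a form of Bouchitté's vanishing mass conjecture [9], which Gennaioli and Rindler [15] proved by heat flow. The main work is the upper bound. It draws on Whitney's critical arc [16], on cut-offs near unrectifiable sets as in [17], on Eshelby's inclusion calculus [18], and on Toupin's proof of Saint-Venant's principle [19]. Webs whose geometry selects the forces they carry appear in [20], and uniform estimates for an infinite plate in [21].

The paper is organized around the following results.

- Section 2 states that, under (A1)–(A3), $V_\varepsilon/\varepsilon$ converges to the value of a linear program.
- Section 3 loads a membrane through finitely many points with arbitrarily small stress concentration.
- Section 4 joins such membranes by bars of negligible volume so that equilibrium determines all connecting forces.
- Section 5 turns these structures into smooth bodies and controls their stresses pointwise.
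- Section 6 compares the optimum with trusses for a single load.

**Notation.** We write $e(u)$ for the symmetric gradient, $\odot$ for the symmetrized tensor product, and $x=(x',x_3)$. Primes denote in-plane parts. Further, $\mathbb C'$ is the plane stress elasticity tensor, $E$ is Young's modulus, and $\bar\sigma$ is the largest uniaxial stress in $\mathcal Y$. Forces are *balanced* if they annihilate rigid motions $\mathsf r$. A displacement is *free* where it is in equilibrium without body forces or tractions. Its energy on a set $X$ is $W(X)=\int_X\sigma:e(u)$, with $\sigma=\mathbb Ce(u)$.

By *elliptic estimates* we mean the interior and boundary estimates for smooth coercive problems [22], combined with Korn's inequality. They make bounded free stress fields precompact in every $C^k$, at any scale on which the body is uniformly smooth. Subsequences are not relabelled.

## 2 The Convex Limit Problem

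**Definition 1 (Limit problem).** Let $\mathcal M$ be the compact set of tuples $(\sigma_1,\dots,\sigma_L)\in\mathcal Y^L$ with a common nonzero null vector. For a measure $\mu\ge0$ on $\bar D\times\mathcal M$, put $\lambda_l(A)=\int_{A\times\mathcal M}\sigma_l\,d\mu$. We define

$$
\begin{aligned}
V_0:=\inf_{\mu,R}\quad&\mu(\bar D\times\mathcal M)\\
\text{s.t.}\quad&-\operatorname{div}\lambda_l=f_l+\sum_{z\in\Sigma}R_{lz}\delta_z\quad\text{in }\mathbb R^3,\\
&\int\mathbb C^{-1}\sigma_l:\sigma_l\,d\mu\le c,\qquad l=1,\dots,L.
\end{aligned}
\tag{P$_0$}
$$

Thus $\mu$ distributes plane sheets, with bars as the special case of uniaxial stress.

**Theorem 1.** Under (A1)–(A3), problem (P$_0$) has a minimizer and

$$\lim_{\varepsilon\to0}V_\varepsilon/\varepsilon=V_0 .$$

The limit is unchanged if only $C^\infty$ domains are admitted in (P$_\varepsilon$).

The proof is completed in Section 5. One inequality is the following.

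**Lemma 2.** If $\omega_\varepsilon$ is feasible and $|\omega_\varepsilon|/\varepsilon\to V<\infty$ along a sequence, then (P$_0$) has a feasible measure of mass at most $V$.

*Proof.* See Appendix A. ∎

### 2.1 Loads That Are Cheap for Trusses

Let $\mathcal U$ be the set of smooth fields $u$ that vanish on $\Sigma$ and whose strain has operator norm at most $1$ on $D$. Put $\|g\|_*=\sup_{u\in\mathcal U}\langle g,u\rangle$. The next lemma is standard Michell duality; compare [23].

**Lemma 3.**

(a) $\|\operatorname{div}\lambda\|_*\le C|\lambda|(\bar D)$ for symmetric matrix measures $\lambda$ on $\bar D$.

(b) Weak-$*$ convergent sequences of measures on $\bar D$ converge in $\|\cdot\|_*$.

(c) For a finite sum $g$ of point forces in $D$, we have $\|g\|_*=\inf\sum_i\ell_i|q_i|$. The infimum is over finite trusses in $D$, with lengths $\ell_i$, whose forces $q_i$ equilibrate $g$ off $\Sigma$.

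*Proof.* Part (a) is immediate. Part (b) holds because $\mathcal U$ is precompact in $C(\bar D)$, by Korn's inequality in $L^4$.

The infimum in (c) is a seminorm $p\ge\|\cdot\|_*$. It is finite, since tripods carry any force to the supports. By the Hahn–Banach theorem there is $u:D\to\mathbb R^3$ with $\langle g,u\rangle=p(g)$, $u|_\Sigma=0$ and

$$|(u(x)-u(y))\cdot(x-y)|\le|x-y|^2 .$$

Taking four affinely independent points $y$ shows that $u$ is bounded. The inequalities for $(x,z)$ and $(y,z)$ then give

$$|(u(x)-u(y))\cdot(x-z)|\le|x-z|^2+|y-z|^2+C|x-y| .$$

Choosing $|x-z|=|x-y|^{1/2}$ shows that $u$ is continuous. Now dilate $u$, mollify it, correct its values on $\Sigma$, and multiply by $1-o(1)$. This approximates $u$ pointwise by elements of $\mathcal U$. ∎

### 2.2 A Saint-Venant Principle Uniform in the Thickness

A *cell* is a similar copy of the cylinder $\{0<x_1<1,\ x_2^2+x_3^2<1\}$ or of a ring

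$$\{1<|x'|<2,\ |x_3|<t|x'|^{-b}\},\qquad 0<t\le1,\quad 0\le b\le2 .$$

Let $\chi$ be a fixed smooth function of $x_1$, respectively $|x'|$, equal to $1$ near one end of the cell and $0$ near the other. Set $Tu=\chi u$ on cylinders and $Tu=\chi u-x_3u_3\nabla\chi$ on rings. On a ring,

$$e(Tu)=\chi e(u)+(u'-x_3\nabla u_3)\odot\nabla\chi-x_3u_3\nabla^2\chi. \tag{1}$$

Apply Korn's inequality to $(u',tu_3)(x',t\zeta)$ on the ring with $t=1$. After subtraction of a rigid motion from $u$, it gives, in $L^2$ norms,

$$\|u'\|+\|\nabla'u'\|+t\|u_3\|+t\|\nabla u_3\|\le C\|e(u)\|. \tag{2}$$

Hence on each cell $Q$ there is a rigid motion $\mathsf r$ with

$$\Big|\int_Q\sigma:e(T(u-\mathsf r))\Big|\le C_*W(Q), \tag{3}$$

where $C_*$ depends only on $\mathbb C$. For a free field, the functional $\mathsf r\mapsto\int_Q\sigma:e(T\mathsf r)$ is the *resultant* force and moment transmitted through $Q$.

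We also admit the limit $t=0$. This means that displacements and test fields are Kirchhoff–Love fields $(v-\zeta\nabla w,w)$, with $v,w$ depending on $x'$ and $|\zeta|<|x'|^{-b}$, and that $\mathbb C'$ replaces $\mathbb C$. Then $T$ maps $(v,w)$ to $(\chi v,\chi w)$, and we take $C_*$ so that (3) covers this case too. Define

$$2^{-\alpha}=\frac{C_*+1/2}{C_*+1},\qquad \beta=2-\frac\alpha2 .$$

Thus $0<\alpha<1<\beta<2$.

**Lemma 4.** Let $u$ be free on a body exhausted by sets $X_0\subset X_1\subset\cdots$, where a ball in $X_0$ may be clamped. Suppose that $X_{k+1}\setminus X_k$ consists of disjoint cells with zero resultant, which separate $X_k$ from the rest of the body. If $W(X_k)=O(2^{k\alpha/2})$, then $e(u)=0$.

*Proof.* Test with the field equal to $u$ on $X_k$, to $Tu$ on the cells, and to $0$ elsewhere. By (3), $W(X_k)\le C_*W(X_{k+1}\setminus X_k)$. Hence $W(X_k)\le2^{-\alpha n}W(X_{k+n})\to0$ as $n\to\infty$. ∎

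## 3 Membranes Loaded through Pins

Attaching a bar to a fully stressed sheet concentrates stress. A stiffener along a straight edge can also fail. For example, the principal stresses $(1.1,0.25)\bar\sigma$ satisfy the von Mises bound. With Poisson ratio $0.3$, a stiffener in the first principal direction then has stress $1.025\,\bar\sigma$. This section removes both obstacles in the two-dimensional model.

For a plane stress $\tau$ with in-plane spherical and deviatoric parts $\tau^s$ and $\tau^d$, put

$$\square\tau=\{a\tau^s+b\tau^d: a,b\in[0,1]\}.$$

A quarter turn changes the sign of $\tau^d$ only. By (A3), $\tau\in\mathcal Y$ therefore implies $\square\tau\subset\mathcal Y$, and likewise for the interior of $\mathcal Y$.

### 3.1 Shielded Pins

**Definition 2 (Membrane).** A *membrane* is a smooth bounded plane domain $\Omega$ with a thickness $h>0$ that is constant near $\partial\Omega$. The thickness is smooth except at finitely many *pins* $x_j\in\Omega$, near which it is a constant multiple of $|x-x_j|^{-\beta}$. A *state* with pin forces $F_j$ is a field $\sigma=\mathbb C'e(v)$ with

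$$\int_\Omega h|\sigma|^2<\infty,\qquad -\operatorname{div}(h\sigma1_\Omega)=\sum_jF_j\delta_{x_j}\quad\text{in }\mathbb R^2 .$$

Since $\beta<2$, a membrane has finite volume $\int h$.

**Lemma 5.** Balanced pin forces determine a unique state, which is continuous on $\bar\Omega$. For a fixed small disc $B$ around a pin $x_j$ and $x$ near $x_j$,

$$|\sigma(x)|\le C\big(\|\sqrt h\,\sigma\|_{L^2(B)}+|F_j|\big)|x-x_j|^{\alpha/4}. \tag{4}$$

*Proof.* Replacing $v$ by $\mathsf r+(1-\chi)(v-\mathsf r)$ near a pin changes it by arbitrarily little energy, by Korn's inequality on small annuli. So smooth fields are dense in the energy space.

Let $x_j=0$. For $\varphi$ supported in $B_r$, Kelvin's fundamental solution gives

$$|\varphi(0)|\le C\int\frac{|e(\varphi)|}{|x|}\le Cr^{\beta/2}\|\sqrt h\,e(\varphi)\|_{L^2}.$$

Existence and uniqueness now follow from the Lax–Milgram theorem.

Let $W(r)$ be the energy in $B_r$, weighted by $h$. Testing with $\chi(v-\mathsf r)$ yields

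$$W(r)\le C_*\big(W(2r)-W(r)\big)+C|F_j|r^{\beta/2}W(2r)^{1/2}.$$

Thus $W(r)\le2^{-\alpha}W(2r)+C|F_j|^2r^\beta$, and $W(r)$ decays like $r^\alpha$. Elliptic estimates give $|\sigma|^2\le Cr^{\beta-2}W(2r)$ on $|x|=r$, which proves (4). ∎

A *profile* is a radial thickness $H\ge1$ on $\mathbb R^2$ that equals $1$ outside the unit disc. It either has a pin at the origin or is constant near it. For states of a profile we require only locally finite energy. Given a constant stress $\tau$, let $\mathcal S_H\tau$ be the state without pin force that differs from $\tau$ by a field of finite energy. It tends to $\tau$ at infinity.

Every bounded state of $H$ with pin force $F$ and limit $\tau$ at infinity satisfies

$$\|\sigma-\mathcal S_H\tau\|_\infty\le C_H|F|. \tag{5}$$

Indeed, suppose that $F=0$ and $\tau=0$. Then $\sigma$ is the Kelvin field of the force $\operatorname{div}((H-1)\sigma)$. It decays like $|x|^{-2}$, so it has finite energy and vanishes. The map $\sigma\mapsto(\tau,F)$ is therefore injective, and (5) follows by finite dimensionality.

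To *insert* $H$ at scale $R$ at a point $x_0$ that is not a pin, first make $h$ equal to $h(x_0)$ on $B(x_0,R)$ by a cut-off in $B(x_0,2R)$. Then multiply by $H((x-x_0)/R)$. Call the result $h_R$.

**Lemma 6.** Let $\sigma$ be a state of a membrane, or let $\sigma=\mathcal S_h\tau$ for a profile $h$ and $x_0=0$. Let $\sigma_R$ be the state of $h_R$ with the same data, any new pin being unloaded. As $R\to0$, we have $\sigma_R\to\sigma$ uniformly away from $x_0$. Moreover, all values of $\sigma_R$ uniformly approach the union of the ranges of $\sigma$ and $\mathcal S_H\sigma(x_0)$.

*Proof.* The difference $\sigma_R-\sigma$ has energy at most $C\int(h_R-h)^2/h_R\le CR^2$. Outside $B(x_0,4R)$, elliptic estimates and (4) bound it by $CR/\min(1,|x-x_0|)$. After rescaling by $R$ it has bounded energy, and it converges weakly to $\mathcal S_H\sigma(x_0)-\sigma(x_0)$. The same estimates make this convergence locally uniform. ∎

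**Lemma 7 (Shield).** For every $\delta>0$ there is a profile $H$ with a pin such that, for every $\tau$, all values of $\mathcal S_H\tau$ lie within $\delta|\tau|$ of $\square\tau$.

*Proof.* Let $\phi\ge0$ be a radial bump equal to $1$ near $0$, and let $H^1=1+\kappa\phi$ with $\kappa$ small. The field $\sigma=\mathcal S_{H^1}\tau$ solves

$$\sigma=\tau-\kappa\Pi(\phi\sigma).$$

Here $\Pi$ is the Fourier multiplier whose symbol projects onto $\mathbb C'(\xi\odot\mathbb R^2)$, orthogonally for the scalar product defined by $\mathbb C'^{-1}$. A Neumann series in a Hölder norm gives

$$\|\sigma-\tau\|_\infty\le C\kappa|\tau|,\qquad \sigma(0)=A\tau,\qquad A=I-\kappa\bar\Pi+O(\kappa^2),$$

where $\bar\Pi$ is the angular mean of the symbol. This mean is positive definite, because the ranges of the projections span all plane stresses. The map $A$ commutes with rotations and reflections. It therefore multiplies $\tau^s$ and $\tau^d$ by two numbers in $(0,1)$.

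Nest $k$ copies of $H^1$ at the origin, at rapidly decreasing scales. By Lemma 6, the central value is arbitrarily close to $A^k\tau$. All values lie within $2C\kappa|\tau|$ of $\{A^i\tau:i\ge0\}\subset\square\tau$. Finally insert one fixed profile with a pin. Up to an arbitrarily small error, the new values are $O(|A^k\tau|)$. Choose $\kappa$ small and then $k$ large. ∎

### 3.2 Snowflake Edges

Let $S$ be the interior of a Koch snowflake. Its fractal boundary allows a strain to be switched off in a thin layer with almost no overshoot.

**Lemma 8.** For every $\delta>0$ there are a smooth domain $\Omega\Subset S$ and a smooth map $\Phi:\bar\Omega\to\mathbb R^2$ with

$$\operatorname{dist}(\nabla\Phi,[0,1]I)\le\delta\ \text{ in }\Omega,\qquad|\nabla\Phi|\le\delta\ \text{ on }\partial\Omega,\qquad|\{\nabla\Phi=I\}|\ge|S|-\delta .$$

*Proof.* The standard parametrization $\gamma:\mathbb R/\mathbb Z\to\partial S$ satisfies $|\gamma(s)-\gamma(t)|\asymp|s-t|^\kappa$, with $\kappa=\log3/\log4$. Let $\gamma_n\to\gamma$ be mollifications and set $p_n=\gamma_n\circ\gamma^{-1}$. The maps $p_n$ are uniformly Lipschitz, and

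$$|p_n(x)-p_n(y)|\le C_n|x-y|^{1/\kappa}=o(|x-y|).$$

By Whitney's extension theorem, $x-p_n(x)$ extends to a $C^1$ map with gradient $I$ on $\partial S$. Its gradient is bounded independently of $n$.

Let $O$ be any neighbourhood of $\partial S$, and choose an $\eta$-neighbourhood inside it. For large $n$ the extension is $O(\eta)$ there. Cutting off and mollifying gives $\varphi\in C_c^\infty(O;\mathbb R^2)$ with $|\nabla\varphi-I|<\delta/2$ on $\partial S$ and $|\nabla\varphi|\le C$. The constant does not depend on $O$ or $\delta$.

Start with a neighbourhood $O_1$ of area less than $\delta$. Choose such a map $\varphi_k$ for $O_k$, and put $O_{k+1}=\{x\in O_k:|\nabla\varphi_k-I|<\delta/2\}$. Define

$$\Phi(x)=x-\frac1M\sum_{k=1}^M\varphi_k(x).$$

On $O_k\setminus O_{k+1}$, its gradient lies within $\delta/2+C/M$ of $(1-\frac{k-1}M)I$. On $O_{M+1}$ the gradient is at most $\delta/2$. Take $M$ large, and take $\Omega\supset S\setminus O_{M+1}$ from a smooth exhaustion of $S$. ∎

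**Theorem 9.** For every $\delta>0$ there are a membrane $(\Omega,h)$ with $\Omega\Subset S$ and states $\sigma$, depending linearly on a plane stress $\tau$, such that:

(a) $\operatorname{dist}(\sigma(x),\square\tau)\le\delta|\tau|$ on $\bar\Omega$;

(b) $|\sigma|\le\delta|\tau|$ on $\partial\Omega$;

(c) $\|h1_\Omega-1_S\|_{L^1}\le\delta$ and $\int_\Omega h|\sigma-\tau|\le\delta|\tau|$.

*Proof.* Let $|\tau|\le1$. It suffices to obtain errors $C\delta$, with $C$ depending only on $\mathbb C$ and $S$.

**Step 1. Smooth body forces.** Take $\Omega$ and $\Phi$ from Lemma 8, and set $v=(\mathbb C'^{-1}\tau)\Phi$. With $h=1$, its stress satisfies (a)–(c).

Let $d$ be the distance to $\partial\Omega$. Fix a compactly supported function $\zeta$ with $\zeta(0)=0$ and $\zeta'(0)=1$. The boundary traction is cancelled by adding $\eta\,\zeta(d/\eta)b$ to $v$, for a smooth vector field $b=O(\delta)$. For small $\eta$, the stress changes by $O(\delta)$.

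The resulting body force is balanced. Approximate it in $L^4$ by a balanced $g\in C_c^\infty(\Omega)$. Since $W^{2,4}\subset C^1$, the traction-free stress $\sigma^g$ caused by $g$ still satisfies (a)–(c). All these choices can be made linear in $\tau$.

**Step 2. Pins.** Let $x_j$ be the points of $s\mathbb Z^2$ in a fixed compact subset of $\Omega$ whose interior contains the supports of the forces $g$. Let $F_j$ be the integral of $g$ against the bilinear hat function of $x_j$. These forces are balanced and of size $O(s^2)$.

Insert the profile $H$ of Lemma 7 at every $x_j$, at scale $R=Ms^2$ with $M$ fixed. Let $h_s$ and $\sigma_s$ be the resulting thickness and state, and put $m_s=\max(1,\|\sigma_s\|_\infty)$.

The field $\sigma_s$ is the stress of the *uniform* membrane under the force $\sum_jF_j\delta_{x_j}+\operatorname{div}((h_s-1)\sigma_s)$. For sources in a compact subset of $\Omega$, the stress kernel $G(x,y)$ is Kelvin's kernel plus a smooth function. Thus $|G|\le C|x-y|^{-1}$ and $|\nabla_yG|\le C|x-y|^{-2}$. If $x_*$ is the pin nearest to $x$ and $|x-x_*|\ge2R$, we obtain, as $s\to0$,

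$$|\sigma_s(x)-\sigma^g(x)|\le\frac{C's^2}{|x-x_*|}+\frac{C'm_sR^2}{|x-x_*|^2}+o(m_s). \tag{6}$$

Here $C'$ depends on $\Omega$, $g$ and $H$. The last term collects the quadrature error $O(s|\log s|)$ and the contribution $O(m_sR^2s^{-2}|\log s|)$ of the other profiles.

Rescale $\sigma_s/m_s$ by $R$ around any sequence of pins $x_j$. By (4), a subsequence converges locally uniformly to a bounded state of $H$. Its pin force is $\lim F_j/(Rm_s)$. By (6), its value at infinity is $\lim\sigma^g(x_j)/m_s$.

If $m_s\to\infty$, all these limits vanish by (5). Together with (6), this gives $\|\sigma_s\|_\infty/m_s\to0$, a contradiction. So $m_s$ is bounded, and (5) and (6) yield

$$\limsup_{s\to0}\ \sup_x\Big|\sigma_s(x)-\big(\mathcal S_H\sigma^g(x)\big)\Big(\frac{x-x_*}R\Big)\Big|\le\frac{C'}M .$$

For large $M$, Lemma 7 now gives (a). By (6), $\sigma_s\to\sigma^g$ in measure and uniformly on $\partial\Omega$. Finally, $\|h_s-1\|_{L^1}=O(R^2/s^2)\to0$. This proves (b) and (c). ∎

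## 4 Statically Determinate Frames

We next force the pins to receive the right forces in all load cases at once.

**Definition 3 (Frame).** A *frame* consists of finitely many nodes in $D$, including $Z$; bars between nodes; and disjoint closed plane membranes in $D\setminus Z$, whose pins are nodes. Bar $i$ has ends $z_i^\pm$, direction $\gamma_i$, length $\ell_i$ and area $a_i>0$.

A *force system* consists of axial forces $q_i$ and, for each membrane, balanced in-plane pin forces $F_j$. It equilibrates a load $g$ if

$$\sum_iq_i\,\gamma_i\cdot\big(u(z_i^+)-u(z_i^-)\big)+\sum_jF_j\cdot u(x_j)=\langle g,u\rangle \tag{7}$$

for all nodal displacements vanishing on $\Sigma$. Volume and energy are

$$\sum_i\ell_ia_i+\sum\int h,\qquad \mathcal E=\sum_i\frac{\ell_iq_i^2}{Ea_i}+\sum\int h\,\mathbb C'^{-1}\sigma:\sigma,$$

where the unindexed sums run over the membranes and their states. We call a frame

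- *determinate* if every load on the nodes outside $\Sigma$ is equilibrated by exactly one force system;
- *embedded* if bars meet each other only at common ends, and meet membranes only transversally, at pins that are their ends;
- *strictly admissible*, for a given constant $C_0$, if for each $f_l$ we have $\mathcal E<c$, and the interior of $\mathcal Y$ contains all bar stresses, all membrane stresses, and the closed ball of radius $C_0$ times the largest stress on a membrane edge.

**Theorem 10.** For all $C_0>0$ and $\eta>0$ there is a connected, embedded, determinate and strictly admissible frame of volume less than $V_0+\eta$.

*Proof.* Trusses show that $V_0<\infty$. Take a nearly optimal $\mu$. Divide its stresses by a factor slightly above $1$, and multiply its mass by that factor. This creates a margin in the stress and energy bounds. All errors below are chosen small compared with this margin and with $\eta$.

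**Step 1. Membranes and light bars.** Contract $\mu$ slightly towards a point of $D$, and mollify it in $x$. By Lemma 3(b), this changes the divergences little in $\|\cdot\|_*$. In the convolution, replace the measure by a nearby finitely supported one. The stress fields change little in $C^1$ and become finite sums

$$\sum_k\vartheta_k(x)\,\tau_l^k,\qquad 0\le\vartheta_k\in C_c^\infty(D),\quad(\tau_l^k)_l\in\mathcal M .$$

Let $\xi_k$ be a common null vector of the $\tau_l^k$. Replace $\vartheta_k\,dx$ by a fine Riemann sum of its restrictions to planes normal to $\xi_k$, choosing all planes distinct. Since $\tau_l^k\xi_k=0$, the divergence is the corresponding Riemann sum for $\tau_l^k\nabla\vartheta_k$. So Lemma 3(b) applies again.

By Vitali's covering theorem, the density on each plane is approximated in $L^1$ by a positive step function on finitely many disjoint closed snowflakes in $D$. We choose them to avoid $Z$ and the other planes. Replace each snowflake by a membrane from Theorem 9, with its thickness multiplied by the step value.

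Volume and energies change arbitrarily little. By Lemma 3(a), the load $f_l$ minus its pin forces is arbitrarily small in $\|\cdot\|_*$. Carry this remainder by a truss from Lemma 3(c), with areas $2|q_i|/\bar\sigma$. Taking all $L$ trusses together gives a frame of nearly optimal volume. It has force systems for $f_1,\dots,f_L$ that satisfy all the strict bounds.

Add three generic nodes $o_1,o_2,o_3$ and join each to all previous nodes. Also add the bar $[o_1,o_2]$, with index $0$. The new bars receive small areas and zero forces. The equilibrium map $B$ defined by (7) is now surjective, and $k=\dim\ker B\ge1$.

**Step 2. Removing the self-stresses.** Let $Q$ be the span of the $L$ force systems. Since the loads are independent, $Q\cap\ker B=0$.

An element of $Q\oplus\ker B$ is determined by its bar forces. Indeed, if these vanish, its load is supported both on $P$ and on the pins. The load is then zero, and so is every pin force. Hence there is a matrix $A$ with $k$ rows, acting on the bar forces, that vanishes on $Q$ and is injective on $\ker B$. The pair $(B,A)$ is invertible. We impose the equations $Aq=0$ mechanically.

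Choose generic interior points $x_{i1},\dots,x_{ik}$ on every bar $i$ as new nodes. For each $j$, add the following bars, called *links*:

- from $x_{0j}$ to $o_3$;
- for each $i\ne0$, from $x_{ij}$ to $x_{0j}$;
- for each $i\ne0$, from $x_{ij}$ to an old node outside the plane through bar $i$ and $x_{0j}$.

Displace bar $i$ transversally by $t$ times a piecewise affine function that vanishes at its ends. The jumps $b_{ij}\perp\gamma_i$ of the derivative at $x_{ij}$ can be prescribed freely.

As unknowns take the pin forces, the $\gamma_i$-components of the segment forces, and the link forces divided by $t$. Divide the transverse equilibrium equations at the new nodes by $t$. With $N$ old bars, we have added $3kN$ equations and $3kN-k$ unknowns. The system is therefore square. Its matrix extends continuously to $t=0$, where it reads as follows.

- The axial equations say that all segments of bar $i$ carry the same force $q_i$.
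- The equations at the old nodes are (7).
- At $x_{ij}$ with $i\ne0$, the two transverse equations determine the two link forces. By the choice of $b_{ij}$, the force in the link to $x_{0j}$ can be made any desired multiple of $q_i$.
- At $x_{0j}$, one transverse equation determines the force in the link to $o_3$. The other is the component normal to the plane $o_1o_2o_3$. No $x_{ij}$ with $i\ne0$ lies in this plane, so the jumps can be chosen to make this equation $\sum_iA_{ji}q_i=0$.

The system is thus invertible at $t=0$, and hence for small $t>0$. As $t\to0$, its solutions for the $f_l$ tend to the intended force systems, and the actual link forces are $O(t)$. Give the links area $\sqrt t$. For small $t$ the frame is determinate and strictly admissible.

**Step 3. Embedding.** Both properties survive small motions of the nodes other than $Z$ and the pins. Every bar has such a node as an end. After a generic motion, bars meet only at common ends. They avoid the membrane edges and cross the membranes transversally, at finitely many distinct points.

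At each crossing, insert a profile from Lemma 7 and split the bar. This adds three unknowns and three equations. By transversality, these equations say that the new pin is unloaded and that both parts of the bar carry the same force. The frame stays determinate. By Lemmas 6 and 7 it stays strictly admissible if the shields are accurate and small enough. ∎

## 5 From Frames to Elastic Bodies

### 5.1 Pointwise Stresses in Thin Plates

Fix a smooth concave function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho=1$ on $[1,\infty)$. For a membrane $(\Omega,h)$ with boundary distance $d$, the plate with rounded edge is

$$\{x'\in\Omega,\ |x_3|<H_t(x')\},\qquad H_t=\tfrac12th\sqrt{\rho(d/(th))}. \tag{8}$$

Away from the pins, its limits at the scale of the thickness are the *slab* $\{|x_3|<\frac12\}$ and the *half-slab* $\{x_2>0,\ |x_3|<\frac12\sqrt{\rho(x_2)}\}$.

**Lemma 11.** Let $u$ be free with bounded stress, and let $(v,w)=(u',u_3)(\cdot,0)$.

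(a) On the slab, $e(v)$ and $\nabla^2w$ are constant, and $\sigma$ is the plane stress $\mathbb C'(e(v)-x_3\nabla^2w)$.

(b) On the half-slab, $\partial_1v_1$, $\partial_{11}w$ and $\partial_{12}w$ are constant, and

$$\|\sigma\|_\infty\le C\big(|\partial_1v_1|+|\partial_{11}w|+|\partial_{12}w|\big).$$

*Proof.* Let $\dot u$ be the derivative of $u$ in a direction in which the body is translation invariant. Shrink the part $|x'|<R$ to unit size, so that its thickness is $t=1/R$. Inequality (2) holds on this piece with a uniform constant, because the piece is convex and has bounded eccentricity after vertical stretching.

Test the equation for $\dot u$ with $T\dot u$, using a cut-off $\chi^4$. By (1), (2) and the elliptic estimate $t|\nabla^2u|\le C$,

$$\|\chi^2e(\dot u)\|\le C\big(\|\dot u'\|+t\|\dot u_3\|+t\|\nabla\dot u_3\|\big)\le C\sqrt t .$$

In the original variables, this says that $\int_{|x'|<R/2}|e(\dot u)|^2\le C$ for all $R$.

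Inequality (3) also holds, with some uniform constant, on half-rings of the half-slab, which are covered by boundedly many overlapping convex pieces. As in Lemma 4, the energy of $\dot u$ in $|x'|<R$ is at most a constant times its energy in $R<|x'|<2R$. The latter tends to zero. So $\dot u$ is rigid.

On the slab, $\sigma$ therefore depends on $x_3$ only. Equilibrium gives $\sigma e_3=0$, and (a) follows by integrating the strain.

On the half-slab, $\partial_1u$ is rigid and $\partial_1u_1$ is bounded, so the three quantities are constant. If they vanish, we can subtract a rotation to obtain $\partial_1u=0$. Then $u$ solves traction-free plane and antiplane problems on a half-strip. The argument of Lemma 4, with unit pieces of the half-strip, shows that the energy is zero or grows exponentially. Hence $\sigma=0$. The three constants thus determine $\sigma$ linearly, which gives the bound. ∎

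For $z=(v,w)$ and $\phi=(\varphi,\psi)$, write $\mathcal Dz=(e(v),\nabla^2w)$ and

$$a(z,\phi)=\int_\Omega h\,\mathbb C'e(v):e(\varphi)+\frac{h^3}{12}\,\mathbb C'\nabla^2w:\nabla^2\psi .$$

**Lemma 12.** Let $O\subset\bar\Omega$ be connected, relatively open and without pins. Let $u_t$, with $t\to0$, be free on the part of (8) over $O$, with uniformly bounded stresses $\sigma_t$.

Along a subsequence and modulo rigid motions, $z_t=(v_t,w_t):=(u_t',tu_{t,3})(\cdot,0)$ converges weakly in $H^1_{\rm loc}\times H^2_{\rm loc}$ to a smooth $z=(v,w)$. It satisfies $a(z,\phi)=0$ for all smooth $\phi$ supported in $O$.

Moreover, let $x_t'\to x_0\in O$ and $x_{t,3}/t\to\zeta$.

(a) If $d(x_t')/t\to\infty$, then $\sigma_t(x_t)\to\mathbb C'(e(v)-\zeta\nabla^2w)(x_0)$.

(b) If $d(x_t')/t$ is bounded, then $\limsup|\sigma_t(x_t)|\le C_0\big(|\mathbb C'e(v)|+h|\nabla^2w|\big)(x_0)$, where $C_0$ depends only on $\mathbb C$ and $\rho$.

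*Proof.* All estimates are local in $O$.

**Step 1. An approximate plate equation.** Elliptic estimates at scale $t$ give $|\nabla^2u_t|\le C/t$. So $\mathcal Dz_t$ is bounded, which gives the weak limit. Taylor's formula and $\partial_3u_i=2e_{i3}-\partial_iu_3$ yield

$$u_t'=v_t-\frac{x_3}t\nabla w_t+O(t).$$

Equilibrium and the free upper face give $\sigma_{33}=\sum_{i=1}^2\partial_i\int_{x_3}^{H_t}\sigma_{i3}$. Furthermore, $\sigma'-\mathbb C'e'$ is a constant multiple of $\sigma_{33}I$. Therefore

$$\sigma_t'=\mathbb C'\Big(e(v_t)-\frac{x_3}t\nabla^2w_t\Big)+\partial_1R_1+\partial_2R_2,\qquad|R_i|\le Ct .$$

Test with $(\varphi-\frac{x_3}t\nabla\psi,\ \psi/t)$, whose strain is purely in-plane. Integrate the remainder by parts and divide by $t$. The errors, including the one from the rounded edge, are bounded by

$$C\int_\Omega t|\nabla\mathcal D\phi|+\big(|\nabla H_t|+1_{\{d<Ct\}}\big)|\mathcal D\phi| .$$

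We have $|\nabla H_t|\le Ct$ outside the edge layer, and $H_t$ has variation $O(t)$ across the layer. The trace inequality on the level curves of $d$ gives

$$|a(z_t,\phi)|\le Ct\,\|\mathcal D\phi\|_{W^{1,1}}. \tag{9}$$

Hence $a(z,\cdot)=0$, and $z$ is smooth by elliptic estimates.

**Step 2. Averages at the scale of the thickness.** Fix $M\ge1$. Let $\Psi_t$ be a fixed pair of symmetric matrices times a mollifier of radius $Mt$, supported in $\Omega\cap B(x_t',3Mt)$. Take a small smooth subdomain of $O$ that agrees with $\Omega$ near $x_0$. On it, solve

$$a(\phi_t,\cdot)=\int\Psi_t\cdot\mathcal D(\cdot)$$

with natural boundary conditions. Then, with constants independent of $M$,

$$|\nabla^j\mathcal D\phi_t(y)|\le C_j\big(Mt+|y-x_t'|\big)^{-2-j}. \tag{10}$$

To see this, note first that $\|\mathcal D\phi_t\|_{L^2}\le C/(Mt)$. Let $r\ge6Mt$. A datum of unit $L^2$ norm supported outside $B(x_t',r)$ produces a solution with $|\mathcal D\phi|\le C/r$ on $B(x_t',r/2)$. By symmetry of $a$, the $L^2$ norm of $\mathcal D\phi_t$ outside $B(x_t',r)$ is at most $C/r$. Elliptic estimates now give (10).

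Let $\chi$ be a fixed cut-off equal to $1$ near $x_0$, supported where the two domains agree. On the support of $\nabla\chi$, the fields $\phi_t$ are precompact in $C^2$ after normalization modulo $\ker\mathcal D$. Since $z_t-z\rightharpoonup0$, (9) and (10) give

$$
\begin{aligned}
\int\Psi_t\cdot\mathcal D(z_t-z)&=a(\phi_t,\chi(z_t-z))\\
&=a(\chi\phi_t,z_t-z)+o(1)=O(1/M)+o(1).
\end{aligned}
\tag{11}
$$

**Step 3. Blow-up.** Rescaled by the thickness around $x_t'$, the stresses converge along subsequences to a bounded free field on the slab or half-slab. The quantities that Lemma 11 shows to be constant equal their averages. Since $M$ is arbitrary, (11) identifies them with the corresponding entries of $(e(v),h\nabla^2w)(x_0)$. Lemma 11 then gives (a) and (b). ∎

### 5.2 Construction of the Body

Take a frame from Theorem 10, with $C_0$ from Lemma 12. At a pin $z$ near which $h=2b|x'-z|^{-\beta}$, put $r_z=(\varepsilon b)^{1/(1+\beta)}$. At any other node, put $r_z=r_\varepsilon$. In both cases

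$$\varepsilon^{1/2}\ll r_z\ll\varepsilon^{1/3}. \tag{12}$$

The body $\omega_\varepsilon$ has three kinds of parts.

**Plates.** Outside the joints, each membrane becomes the plate (8) with $t=\varepsilon$.

**Rods.** Bar $i$ becomes a circular rod of radius $r_i(s)$. This radius equals $r_z$ within distance $\varepsilon^{1/3}$ of an end $z$. It equals $(\varepsilon a_i/\pi)^{1/2}$ beyond distance $2\varepsilon^{1/3}$ from the ends. In between we use a fixed smooth monotone interpolation. By (12), $r_i^{k-1}r_i^{(k)}\to0$ uniformly for each $k\ge1$.

**Joints.** Near a node $z$, the body is $z+r_zJ_z$ for a fixed smooth connected open set $J_z$. Outside a large ball, $J_z$ is the disjoint union of the unit cylinders around the outgoing rays and, at a pin, the sheet $\{|y'|>1,\ |y_3|<|y'|^{-\beta}\}$. The set $J_z$ contains the closed unit ball, the rays and, at a pin, the plane $y_3=0$.

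For small $\varepsilon$ this defines a smooth design. By (12), $|\omega_\varepsilon|/\varepsilon$ tends to the volume of the frame.

**Theorem 13.** The body $\omega_\varepsilon$ is feasible for (P$_\varepsilon$) for all sufficiently small $\varepsilon$.

*Proof.* Fix a load case $f$. Let $q_i$, $F_j$, $\sigma^\circ$ and $\mathcal E$ be its bar forces, pin forces, membrane states and energy in the frame. Let $\mathcal K$ be the union of the range of $\sigma^\circ$, the segments from $0$ to the bar stresses, and the ball in Definition 3. This is a compact subset of the interior of $\mathcal Y$.

The true stress in $\omega_\varepsilon$ is bounded, by elliptic regularity. Let $m_\varepsilon$ be the larger of $1$ and its supremum norm. Let $u$ and $\sigma$ be the true displacement and stress divided by $m_\varepsilon$. Given any sequence $\varepsilon\to0$, we may assume that $1/m_\varepsilon\to\vartheta\in[0,1]$. We claim that

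$$\sup_{\omega_\varepsilon}\operatorname{dist}(\sigma,\vartheta\mathcal K)\to0,\qquad W(\omega_\varepsilon)/\varepsilon\to\vartheta^2\mathcal E. \tag{13}$$

If $\vartheta=0$, this contradicts $\|\sigma\|_\infty=1$. So (13) implies $\vartheta>0$, and then both the stress bound and the compliance bound hold for small $\varepsilon$.

**Step 1. Resultants.** Since $|\sigma|\le1$, a section in the middle part of a rod transmits a force $O(\varepsilon)$ and a moment $O(\varepsilon^{3/2})$ about its centre. Comparing two such sections shows that the transverse force is $O(\varepsilon^{3/2})$. The same bound then holds for the moment about every point of the axis.

Next consider a ring of fixed radius around a pin. It transmits an in-plane force $O(\varepsilon)$. For an out-of-plane rigid motion $\mathsf r$, (1) gives $e(T\mathsf r)=O(\varepsilon)$. So the normal force and the bending moments are $O(\varepsilon^2)$. The torque about the normal through the pin is $O(\varepsilon^{3/2})$, by the moment balance of the joint.

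Divided by $\varepsilon$, the resultants therefore converge to a force system that equilibrates $\vartheta f$. By determinacy, it is $(\vartheta q_i,\vartheta F_j)$.

**Step 2. Rods and plates.** Take points of rod $i$ at distance $\gg r_z$ from each end $z$, and rescale by the local radius. Any limit is a bounded free field on an infinite circular cylinder, with zero transverse force. By Lemma 4, it equals the classical combination of extension, pure bending and torsion with the same resultants. These three modes are orthogonal in energy, and only extension strains the axis. By bounded convergence along the axis,

$$\gamma_i\cdot\big(u(z_i^+)-u(z_i^-)\big)\to\frac{\vartheta\ell_iq_i}{Ea_i}. \tag{14}$$

In a plate, Lemma 12 gives a limit $(v,w)$ away from the pins. The midplane fields $u'(\cdot,0)$ have bounded strain on all of $\Omega$. Modulo rigid motions they therefore converge uniformly to $v$. The field $h\mathbb C'e(v)$ is integrable, so its divergence has no dipoles at the pins. By Step 1, $\mathbb C'e(v)$ is a state with pin forces $\vartheta F_j$. Lemma 5 gives $\mathbb C'e(v)=\vartheta\sigma^\circ$. Thus, for each membrane,

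$$\sum_jF_j\cdot u(x_j)\to\vartheta\int h\,\mathbb C'^{-1}\sigma^\circ:\sigma^\circ. \tag{15}$$

**Step 3. No bending.** Since the strain is bounded, the mollified value of $u$ at a load point differs from its actual value by $O(r_\varepsilon)$. The energy identity, together with (7), (14) and (15), gives

$$W(\omega_\varepsilon)/\varepsilon=m_\varepsilon^{-1}\langle f,u\rangle+o(1)\to\vartheta^2\mathcal E .$$

By Step 2 and Fatou's lemma, this limit is at least $\vartheta^2\mathcal E$ plus the limiting bending and torsion energies. These must vanish. Hence $\nabla^2w=0$ in every plate. The rod moments are affine along the axis, so they are uniformly $o(\varepsilon^{3/2})$.

At rod points as in Step 2, we now have

$$\sigma=\vartheta\,\frac{\varepsilon q_i}{\pi r_i(s)^2}\,\gamma_i\otimes\gamma_i+o(1),\qquad\pi r_i(s)^2\ge\varepsilon a_i .$$

This gives the first part of (13) along such points. Lemma 12 gives it along plate points that stay away from the pins, including the edges. Two kinds of sequences of points remain, and we show that $\sigma\to0$ along both.

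**Step 4. Joints.** Suppose that the points stay within $O(r_z)$ of a node $z$. Rescale by $r_z$. The body force and all resultants tend to zero, since $\varepsilon/r_z^2\to0$. The limit is a bounded free field on $J_z$, with a clamped ball if $z\in\Sigma$.

Exhaust $J_z$ by adding one unit cell to each cylinder and one dyadic ring to the sheet at each step. The volumes are $O(2^{k(2-\beta)})=O(2^{k\alpha/2})$. By Lemma 4, the limit stress is zero.

**Step 5. Plates near a pin.** Suppose that the points lie in a plate, at distance $R$ from a pin $z$, with $r_z\ll R\to0$. Rescaling by $R$ gives plates $|y_3|<t|y'|^{-\beta}$, with $t=\varepsilon bR^{-1-\beta}\to0$. Lemma 12, applied on annuli, gives locally uniform convergence to a bounded Kirchhoff–Love stress on the punctured plane.

Its resultants are the limits of the in-plane force, torque, normal force and bending moments of Step 1, divided by $R^2t$, $R^3t$, $R^2t^2$ and $R^3t^2$ respectively. These quotients are

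$$O(R^{\beta-1}),\qquad O(\varepsilon^{3/2}/r_z^3),\qquad O(R^{2\beta}),\qquad O(R^{2\beta-1}),$$

and they all tend to zero. The energy on $2^{-k}<|y'|<2^k$ is $O(2^{k\alpha/2})$. Lemma 4 with $t=0$ shows that the limit stress vanishes. This proves (13). ∎

*Proof of Theorem 1.* Theorems 10 and 13 give $\limsup V_\varepsilon/\varepsilon\le V_0$, using smooth domains only. Lemma 2, applied to nearly optimal designs, gives $\liminf V_\varepsilon/\varepsilon\ge V_0$ and a feasible measure of mass $V_0$. ∎

## 6 Comparison to Truss Topology Optimization

Let $L=1$ and $c=\infty$. Pose the truss problem of [1] in space, with stress bounds $\pm\bar\sigma$ and no area bound. Let $V_{\rm tr}$ be its infimum over all ground structures in $D$. Plastic design is exact for one load [6], so Lemma 3(c) gives $V_{\rm tr}=\|f_1\|_*/\bar\sigma$.

**Corollary 14.** Assume (A1)–(A3), $L=1$ and $c=\infty$. For the von Mises or Tresca criterion,

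$$1\le\lim_{\varepsilon\to0}\frac{\varepsilon V_{\rm tr}}{V_\varepsilon}\le2,$$

and the constant $2$ cannot be lowered.

*Proof.* Let $\bar\sigma=1$. By Theorem 1, the limit is $V_{\rm tr}/V_0$. Trusses are feasible for (P$_0$), which gives the first inequality. The principal values of an admissible plane stress satisfy $|s_1|+|s_2|\le2$. Hence $\langle f_1,u\rangle\le2V_0$ for all $u\in\mathcal U$, which gives the second.

For sharpness, take $D=B(0,4)$ and supports on the sphere $|x|=3$. Let $f^n$ consist of outward forces of size $2\pi/n$ at $n$ equally spaced points of a unit circle centred at $0$. The field

$$u(x)=\min(|x|,2-|x|)_+\,\frac{x}{|x|}$$

is $1$-Lipschitz and vanishes on $\Sigma$. Testing equilibrium with it gives $V_{\rm tr}\ge2\pi$.

The unit disc with thickness $1$ and equal principal stresses $1$ has volume $\pi$. It carries the weak-$*$ limit $f^\infty$ of the loads. By the Hahn–Banach and Riesz theorems, $f^n-f^\infty$ is carried, up to reactions on $\Sigma$, by a stress measure whose total nuclear norm is $\|f^n-f^\infty\|_*$. Its spectral decomposition consists of uniaxial stresses of that total volume. This volume tends to zero by Lemma 3(b). Thus $V_0\le\pi+o(1)$. ∎

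## 7 Conclusion

Under (A1)–(A3), the globally optimal volume of a three-dimensional elastic body with blocks of vanishing stress constraints is given, to leading order in the load, by a linear program. Elastic compatibility and stress concentrations cost no volume at this order. Restricting the design to bars, however, can asymptotically double the volume.

The theorem concerns linear elasticity without buckling or pointwise displacement constraints. The nearly optimal bodies are intricate and close to mechanisms, and no convergence rate is claimed. The symmetry of $\mathcal Y$ is used to shield the pins, so unequal bounds in tension and compression, as in some instances of [1], are not covered.

## References

[1] J. Niederer, C. Hansknecht, A. Potschka, E. Kostina. Constraint qualifications and gradient flows for block vanishing constraint problems. arXiv:2609.20368.

[2] G. Sved, Z. Ginos. Structural optimization under multiple loading. *Int. J. Mech. Sci.* 10 (1968).

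[3] P. Duysinx, M. P. Bendsøe. Topology optimization of continuum structures with local stress constraints. *Int. J. Numer. Methods Eng.* 43 (1998).

[4] W. Achtziger, C. Kanzow. Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications. *Math. Program.* 114 (2008).

[5] A. G. M. Michell. The limits of economy of material in frame-structures. *Phil. Mag.* 8 (1904).

[6] W. S. Dorn, R. E. Gomory, H. J. Greenberg. Automatic design of optimal structures. *J. Mécanique* 3 (1964).

[7] G. I. N. Rozvany, T. Sokół, V. Pomezanski. Fundamentals of exact multi-load topology optimization, Part I: Plastic design. *Struct. Multidiscip. Optim.* 50 (2014).

[8] G. Allaire, R. V. Kohn. Optimal design for minimum weight and compliance in plane stress using extremal microstructures. *Eur. J. Mech. A Solids* 12 (1993).

[9] G. Bouchitté. Optimization of light structures: the vanishing mass conjecture. In *Homogenization, 2001*, Gakkōtosho, 2003.

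[10] H. Olbermann. Michell truss type theories as a Γ-limit of optimal design in linear elasticity. arXiv:1909.05791.

[11] J.-F. Babadjian, F. Iurlano, F. Rindler. Shape optimization of light structures and the vanishing mass conjecture. *Duke Math. J.* 172 (2023).

[12] D. Andreakis, F. Iurlano, F. Rindler. Shape optimization of light structures with general Hooke's laws. arXiv:2609.08732.

[13] *Optimal fillings and the Γ-limit of light structures.* arXiv:2612.48733.

[14] O. Sigmund, N. Aage, E. Andreassen. On the (non-)optimality of Michell structures. *Struct. Multidiscip. Optim.* 54 (2016).

[15] L. Gennaioli, F. Rindler. Concentration phenomena and the Vanishing Mass Conjecture. arXiv:2608.20899.

[16] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1 (1935).

[17] O. Maleva, D. Preiss. Cone unrectifiable sets and non-differentiability of Lipschitz functions. *Israel J. Math.* 232 (2019).

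[18] J. D. Eshelby. The determination of the elastic field of an ellipsoidal inclusion, and related problems. *Proc. Roy. Soc. A* 241 (1957).

[19] R. A. Toupin. Saint-Venant's principle. *Arch. Ration. Mech. Anal.* 18 (1965).

[20] G. W. Milton. The set of forces that ideal trusses, or wire webs, under tension can support. arXiv:1705.00381.

[21] R. Monneau. Uniform elliptic estimate for an infinite plate in linear elasticity. *Comm. Partial Differential Equations* 29 (2004).

[22] S. Agmon, A. Douglis, L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, II. *Comm. Pure Appl. Math.* 12 (1959), 17 (1964).

[23] G. Bouchitté, W. Gangbo, P. Seppecher. Michell trusses and lines of principal action. *Math. Models Methods Appl. Sci.* 18 (2008).

## A Appendix

We prove Lemma 2. The use of the heat flow is due to [15].

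**Step 1. Compactness.** Extend the tuple $\sigma$ of the $L$ elastic stresses by zero outside $\omega=\omega_\varepsilon$. Let $G$ be a large ball with small closed balls around $Z$ removed. For small $\varepsilon$ we have $\operatorname{div}\sigma_l=0$ in $G$, that is,

$$\tfrac13\nabla\operatorname{tr}\sigma_l=-\operatorname{div}\operatorname{dev}\sigma_l .$$

The deviators are bounded, and the traces vanish on most of $G$. Nečas' inequality $\|p-\text{mean}(p)\|_{L^2}\le C\|\nabla p\|_{H^{-1}}$ therefore gives $\int_G|\sigma|^2\le C_G\varepsilon$.

We may thus assume that $1_\omega/\varepsilon$, $\sigma_l/\varepsilon$ and $\mathbb C^{-1}\sigma_l:\sigma_l/\varepsilon$ converge as measures on $\mathbb R^3\setminus Z$. Call the limits $\bar\mu$, $\lambda_l$ and $\eta_l$. By the Cauchy–Schwarz inequality, $\lambda_l\ll\bar\mu$.

**Step 2. Only plane stresses survive.** Consider a concave function

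$$\psi(\sigma)=\sum_l\big(A_l:\sigma_l-\kappa_l\,\mathbb C^{-1}\sigma_l:\sigma_l\big)-\kappa_0,\qquad\kappa_1,\dots,\kappa_L\ge0,$$

that is negative on $\mathcal M$. We show that

$$\sum_l(A_l:\lambda_l-\kappa_l\eta_l)\le\kappa_0\bar\mu. \tag{16}$$

Take $\chi\in C_c^\infty(G;[0,1])$, and define for $t>0$

$$
\begin{gathered}
m=e^{t\Delta}1_\omega,\qquad n=e^{t\Delta}(1_G|\sigma|^2),\\
U=e^{t\Delta}(\chi\sigma)/m,\qquad Y=e^{t\Delta}\big(1_\omega\psi(\chi\sigma)\big).
\end{gathered}
$$

Then $0<m\le1$, $U\in\mathcal Y^L$, $m|U|^2\le n$ and $Y\le m\psi(U)$.

On $\{U\in\mathcal Y^L:\psi(U)\ge0\}$ we have $\sum_l|U_l\xi|\ge\delta|\xi|$ for some $\delta>0$. For bounded $U$ this follows from compactness. For large $U$ it holds because the deviators are bounded. Moreover, $\operatorname{div}(mU_l)=e^{t\Delta}(\sigma_l\nabla\chi)=O(\sqrt{mn})$. Therefore

$$|\nabla m|^2/m\le C_1\big(m|\nabla U|^2+n\big)\qquad\text{where }Y>0 .$$

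For large $\Lambda$ we have $\psi(\sigma)\le\Lambda+C_2|\sigma|^2/\Lambda$. For $0<a<1$ put

$$B=\Lambda m^{1+a}+2C_1\Lambda a\big((1+t)n-m|U|^2\big)+C_2n/\Lambda\ \ge0 .$$

Direct computation gives

$$
\begin{aligned}
(\partial_t-\Delta)m^{1+a}&\ge-2a|\nabla m|^2/m,\\
(\partial_t-\Delta)\big((1+t)n-m|U|^2\big)&=n+2m|\nabla U|^2 .
\end{aligned}
$$

So $Y-B$ is a subsolution of the heat equation wherever it is positive. Hence $\int(Y-B)_+$ is nonincreasing in $t$. Also $(Y-B)_+\le\Lambda(m-m^{1+a})$, which tends to zero in $L^1$ as $t\to0$. Thus $Y\le B$.

For fixed $t$, both $m$ and $n$ are $O(\varepsilon)$. Consequently

$$\limsup_{\varepsilon\to0}Y/\varepsilon\le C_t(\Lambda a+1/\Lambda).$$

Let $a\to0$, then $\Lambda\to\infty$, and then $t\to0$. Since $G$ and $\chi$ are arbitrary, this proves (16).

**Step 3. The limit measure.** Apply (16) to a countable dense family of functions $\psi$. By separation, the densities of $(\lambda_l,\eta_l)_l$ with respect to $\bar\mu$ lie almost everywhere in

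$$\operatorname{conv}\big\{(\sigma_l,\mathbb C^{-1}\sigma_l:\sigma_l)_l:\sigma\in\mathcal M\big\}+\big(\{0\}\times\mathbb R_+^L\big).$$

A measurable choice of convex combinations yields a measure $\mu$ on $\bar D\times\mathcal M$. Its marginal is $\bar\mu$, its stress measures are the $\lambda_l$, and its energies are at most $c$. Its mass is at most $V$.

The distribution $\operatorname{div}\lambda_l$ has order at most one and is supported in $Z$. It contains no dipoles, because $\lambda_l$ has no atoms in $Z$. Test fields that are constant near a point of $P$ identify the force there as $f_l(p)$. Hence $\mu$ is feasible for (P$_0$). ∎
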